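# The Square-Root Limit of Half-Duplex Wireless Networked Control over Stationary Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a wireless networked control system whose half-duplex (HD) controller gives each time slot to either the uplink or the downlink. Over static channels, such a controller is known to stabilize the same plants as a full-duplex (FD) one. We determine how much of this equivalence survives when the packet-error probabilities form an arbitrary stationary process. We consider finite-step controllable linear plants with Gaussian disturbances and acknowledged packets, and we write $\rho_{\rm HD}$ and $\rho_{\rm FD}$ for the critical spectral radii for mean-square stabilization. We prove that $\sqrt{\rho_{\rm FD}}\le\rho_{\rm HD}\le\rho_{\rm FD}$. A new scheduling policy attains the upper bound whenever the current error probabilities are known and are bounded away from zero. If either hypothesis is removed, the exponent $1/2$ cannot be improved in the worst case, even by nonlinear control with data-dependent scheduling. For independent on-off links with known current states, the worst-case exponent is exactly $2/3$. The loss already appears when a static channel is altered so that an outage length repeats with arbitrarily small positive probability.

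## I. Introduction

Wireless networked control systems (WNCSs) close industrial control loops over two radio links: an uplink from the sensor to the controller and a downlink from the controller to the actuator. An inexpensive controller cannot use both links at once. A designer therefore needs to know whether HD operation only raises the control cost or can make stabilization impossible.

The choice between measuring and controlling was studied for lossless links in [2]. Huang, Liu, Li, Vucetic and Savkin [1] formulated it for lossy links. For static error probabilities $p_s,p_c$, they proved that an HD controller can stabilize a plant of spectral radius $\rho$ iff $\max\{p_s,p_c\}\rho^2<1$. This is also the FD condition [3]. It is achieved by the *persistent policy*, which stays on one link until it succeeds and then switches. For finite-state Markov fading, [1] gives separate necessary and sufficient conditions.

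Later work treats several plants [4], energy harvesting [5] and age of information at an HD relay [6]. For remote estimation, exact stability conditions are known over finite-state Markov channels [7], [8] and over semi-Markov channels with bounded holding times [9]. In [9], persistent scheduling again makes sharing the channel free as far as stability is concerned. To our knowledge, HD and FD control have not been compared over general stationary fading, and no gap between their stability regions has been shown in the acknowledged packet-loss architecture of [1].

In this paper, we find the exact limits of the equivalence. Table I gives the smallest possible exponent $\kappa$ in $\rho_{\rm HD}=\rho_{\rm FD}^{\kappa}$, according to the channel class and the channel state information (CSI). An *error floor* is a positive lower bound on the error probabilities.

**Table I. Infimum of $\kappa$ over stationary channels.**

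| CSI | Error floor | Independent on-off links | All channels |
|---|---|---|---|
| Current or noncausal | $1$ | $2/3$ | $1/2$ |
| Delayed or none | $1/2$ | $1/2$ | $1/2$ |

Our contributions are the following.

- We show that the persistent policy achieves $\kappa\ge1/2$ on every stationary channel. We construct a reciprocal channel on which no HD scheme does better, even if it knows all future losses.
- We give a policy that achieves $\kappa=1$ on every stationary channel with an error floor and current CSI. With delayed CSI, we show that $1/2$ is again the worst case, even with an error floor and a static uplink.
- We determine, up to their boundaries, the stability regions of a small perturbation of the static channel. For $p_s=p_c=p$, the FD condition remains $p\rho^2<1$. The HD condition becomes $p\rho^3<1$ with current CSI and $p\rho^4<1$ with delayed or no CSI.

Section II describes the system, and Section III relates stability to interruptions of the control loop. Section IV gives the policies, and Section V gives the matching impossibility results. Section VI contains an example, and Section VII concludes.

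*Notations:* $\rho(\cdot)$ is the spectral radius. An interval is a set of consecutive slots. The symbols $c$ and $C$ denote positive constants that may change between occurrences and do not depend on the length parameter $n$ or on the slot.

## II. System Model

### A. Dynamic Plant

The plant is
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k,\qquad \mathbf x_0=\mathbf 0,$$
where the $\mathbf w_k$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$ with $\mathbf R\succ0$, and $\rho\triangleq\rho(\mathbf A)>1$. As in [1], the plant is $v$-step controllable: there are $v\ge1$ and a gain $\mathbf K$ such that $\boldsymbol\Phi\triangleq\mathbf A+\mathbf B\mathbf K$ satisfies $\boldsymbol\Phi^v=\mathbf 0$. For a weight $\mathbf Q\succ0$, the plant is *stabilized* if
$$J\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k]<\infty .$$

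### B. Wireless Channel

The uplink and downlink error probabilities $(p_{s,k},p_{c,k})_{k\in\mathbb Z}$ form a stationary process in $[0,1]^2$. Given this process, each link is *down* in slot $k$ with its error probability and *up* otherwise, independently across links and slots. A scheduled transmission succeeds iff its link is up. The channel is independent of the disturbances.

The links are *independent* if the processes $(p_{s,k})$ and $(p_{c,k})$ are independent. They are *on-off* if all error probabilities are $0$ or $1$. The channel has *error floor* $f>0$ if all error probabilities are at least $f$.

With *delayed*, *current* or *noncausal* CSI, the values $(p_{s,j},p_{c,j})$ are known in slot $k$ for $j<k$, for $j\le k$ or for all $j$, respectively. The law of the channel is always known.

### C. Operation of the Controller

In slot $k$, an HD controller schedules the uplink ($a_k=1$) or the downlink ($a_k=2$). An FD controller schedules both. A *scheme* consists of arbitrary measurable rules, with unlimited memory and packet size, of the following form.

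- The sensor forms its packet from $\mathbf x_0,\dots,\mathbf x_k$ and the earlier scheduling decisions and outcomes.
- The controller chooses $a_k$ and its own packet from the packets received before slot $k$ and the outcomes of all earlier transmissions.
- The actuator chooses $\mathbf u_k$ from the packets received up to and including slot $k$ and their arrival times.

All rules may also use the CSI and common randomness that is independent of the channel and the disturbances. A lost packet reveals nothing about its content, and the actuator cannot distinguish it from silence. Our impossibility results cover all such schemes.

### D. Estimation and Predictive Control

Our positive results use only the estimator and the buffered control law of [1]. The estimate $\hat{\mathbf x}_k$ is the prediction of $\mathbf x_k$ from the latest received sample and the applied inputs. The downlink packet is
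$$[\mathbf K\hat{\mathbf x}_k,\ \mathbf K\boldsymbol\Phi\hat{\mathbf x}_k,\ \dots,\ \mathbf K\boldsymbol\Phi^{v-1}\hat{\mathbf x}_k].$$
The actuator plays the latest received packet in order and applies zero when no command is left.

## III. Analysis of the Downlink-Uplink Scheduling

### A. Blocked Intervals

We use the age indicators of [1], with $\tau_0=\phi_0=0$:
$$\tau_{k+1}=\begin{cases}1,&\text{uplink success in slot }k,\\ \tau_k+1,&\text{otherwise,}\end{cases}$$
$$\phi_{k+1}=\begin{cases}\tau_k+1,&\text{downlink success in slot }k,\\ \phi_k+1,&\text{otherwise.}\end{cases}$$

**Definition 1.** An interval in $\{1,2,\dots\}$ is *blocked* if it contains no uplink success followed, in a later slot of the interval, by a downlink success. It is *cut* if it would be blocked under FD operation.

For $1\le n<k$, we have $\phi_k>n$ iff $[k-n,k-1]$ is blocked. Being cut depends only on the channel, and a cut interval is blocked under every scheme. Both properties pass to subintervals.

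Relating stability to the age of the information at the actuator is standard [1], [10]. We need the following two forms. The second allows the schedule to depend on the measurements.

**Lemma 1.** *Suppose that the schedule does not use the measurements and that every interval of $n$ slots is blocked with probability at most $C\beta^n$, where $\beta\rho^2<1$. Then the control law of Section II-D stabilizes the plant. The resulting bound on $J$ depends only on $C$, $\beta$ and the data of Section II-A.*

**Lemma 2.** *Fix an HD or FD scheme and numbers $T,V$. Suppose that for every interval $W\subset\{1,2,\dots\}$ of $T$ slots there are a channel event $H$, an integer $n$ and a number $\eta$ such that*
$$\mathbb P[\,W\text{ contains a blocked interval of }n\text{ slots}\mid H\,]\ge\eta,\qquad \rho^{2n}\,\mathbb P[H]\,\eta^3\ge V .$$
*Then $J\ge cV/T^4$, where $c$ depends only on $\mathbf Q$ and $\mathbf R$.*

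*Proof:* See Appendix A for both lemmas. ∎

### B. The FD Benchmark

Let $b_n$ be the probability that $[1,n]$ is cut. This happens iff, for some $m\in[1,n]$, the uplink is down before $m$ and the downlink is down after $m$. Hence
$$q_n\le b_n\le nq_n,\qquad q_n\triangleq\max_{1\le m\le n}\mathbb E\Big[\prod_{k=1}^{m-1}p_{s,k}\prod_{k=m+1}^{n}p_{c,k}\Big].\tag{1}$$
Define the *outage rates*
$$\lambda\triangleq\limsup_{n}b_n^{1/n},\qquad \lambda_s\triangleq\limsup_n\Big(\mathbb E\prod_{k=1}^np_{s,k}\Big)^{1/n},$$
and define $\lambda_c$ in the same way as $\lambda_s$. For independent links, the expectation in (1) factorizes, so $\lambda=\max\{\lambda_s,\lambda_c\}$. For static links, $\lambda_s=p_s$ and $\lambda_c=p_c$.

**Proposition 1.** *An FD controller stabilizes the plant if $\lambda\rho^2<1$. No FD or HD scheme does so if $\lambda\rho^2>1$.*

*Proof:* The first claim follows from Lemma 1. For the second, apply Lemma 2 with $T=n$, $H=\{W\text{ is cut}\}$ and $\eta=1$. This gives $J\ge c\rho^{2n}b_n/n^4$ for all $n$, and the right-hand side is unbounded. ∎

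### C. Problem Formulation

Consider channels with $0<\lambda<1$. By Proposition 1, the FD critical radius is $\rho_{\rm FD}=\lambda^{-1/2}$. For a given type of CSI, let $\rho_{\rm HD}$ be the supremum of the numbers $z\ge1$ such that every plant of Section II-A with $\rho<z$ can be stabilized by an HD scheme. We seek the worst-case value of
$$\kappa\triangleq\frac{\log\rho_{\rm HD}}{\log\rho_{\rm FD}}\le1 .$$

## IV. Scheduling Policies and Sufficient Conditions

All our sufficient conditions come from one family of stationary deterministic policies. For $\ell\in\{0,1,2,\dots\}\cup\{\infty\}$, the policy $\pi_\ell$ is
$$a_k=\begin{cases}1,&\phi_k=\tau_k,\\ 1,&\phi_k>\tau_k>\ell\ \text{ and }\ p_{s,k}<p_{c,k},\\ 2,&\text{otherwise.}\end{cases}$$
Thus a new sample is given up to $\ell$ downlink attempts. If it is still undelivered, the controller uses whichever link is currently better. The policy $\pi_\infty$ is the persistent policy of [1], and it needs no CSI.

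### A. The Persistent Policy

**Theorem 1.** *The policy $\pi_\infty$ stabilizes the plant in each of the following cases.*

*(a) The channel is stationary and $\lambda\rho^4<1$.*

*(b) The links are stationary and independent, and*
$$\lambda_s\rho^2<1,\qquad\lambda_c\rho^4<1 .\tag{2}$$

*Proof:* See Appendix B. ∎

**Remark 1.** Part (a) says that $\rho_{\rm HD}\ge\sqrt{\rho_{\rm FD}}$. The fourth power appears because a sample can age during one downlink outage and then remain in use during another. On a static channel, two long outages are much less likely than one. Under general fading, they can have the same exponential order of probability.

### B. Current CSI with an Error Floor

**Theorem 2.** *Consider a stationary channel with error floor $f$ and current CSI. For $1\le\ell<\infty$, the policy $\pi_\ell$ stabilizes the plant if*
$$\lambda\rho^2\,(e\ell/f)^{1/\ell}<1 .\tag{3}$$
*In particular, $\rho_{\rm HD}=\rho_{\rm FD}$.*

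*Proof:* See Appendix B. ∎

**Remark 2.** The theorem allows any dependence over time and between the links. Selecting the better channel is a familiar rule; see, e.g., [9]. Here it ensures that the chosen link is at least as reliable as each of the two links. The waiting time $\ell$ limits the number of downlink opportunities lost to successful refreshes.

**Remark 3.** Take the independent finite-state Markov links of [1], with irreducible transition matrices $\mathbf D_s,\mathbf D_c$ and positive error probabilities $\omega_i,\xi_j$. Then $\lambda_s=\rho(\mathbf D_s\,{\rm diag}(\omega_i))$ and $\lambda_c=\rho(\mathbf D_c\,{\rm diag}(\xi_j))$, which are the single-link quantities of [7]. Theorem 2 and Proposition 1 close the gap in [1, Theorem 4] for these links, except at equality.

### C. Current CSI with Independent On-Off Links

**Theorem 3.** *For independent stationary on-off links with current CSI, the policy $\pi_0$ stabilizes the plant if*
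$$\lambda_s\rho^2<1,\qquad\lambda_c\rho^2<1,\qquad\lambda_s\lambda_c\rho^6<1 .\tag{4}$$

*Proof:* See Appendix B. ∎

## V. Fundamental Limits of HD Control

### A. A Reciprocal Channel Attaining the Square Root

**Theorem 4.** *For every $p\in(0,1)$, there is a stationary ergodic on-off channel with $p_{s,k}=p_{c,k}$ and $\lambda=p$ on which no HD scheme stabilizes any plant with $p\rho^4>1$, even with noncausal CSI. On this channel, $\rho_{\rm HD}=\sqrt{\rho_{\rm FD}}$ for every type of CSI.*

*Proof:* See Appendix C. ∎

**Remark 4.** The channel occasionally produces up slots whose successive distances are
$$n,\ 1,\ n-1,\ 2,\ \dots,\ 2,\ n-1,\ 1,\ n.\tag{5}$$
Adjacent distances sum to at most $n+1$, so the FD loop is interrupted for at most $n$ slots. An HD controller should alternate between receiving and sending in the up slots, and it should forward each sample across a short distance. However, the short distances occupy even positions at the start of (5) and odd positions at the end. Both keeping and changing the phase of the alternation cause an interruption of about $2n$ slots.

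### B. A Small Perturbation of the Static Channel

A *gap* of a link is the distance between two successive up slots. On a static link with error probability $p$, the gaps are i.i.d. with $\mathbb P[g=n]=(1-p)p^{n-1}$.

**Definition 2.** The *repeating link* with parameters $p,r\in(0,1)$ is the stationary on-off link in which each gap copies the previous gap with probability $r$ and is otherwise drawn afresh from this geometric law.

The gap sequence is a first-order discrete autoregressive process in the sense of Jacobs and Lewis [11]. Setting $r=0$ would give i.i.d. losses.

**Theorem 5.** *Let the uplink and downlink be independent repeating links with parameters $(p_s,r)$ and $(p_c,r)$. For every $r\in(0,1)$, the probabilities $b_n$ equal those of the static channel $(p_s,p_c)$, and the stability conditions are as follows.*

*(a) FD controller: $p_s\rho^2<1$ and $p_c\rho^2<1$.*

*(b) HD controller with current or noncausal CSI: $p_s\rho^2<1$, $p_c\rho^2<1$ and $p_sp_c\rho^6<1$.*

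*(c) HD controller with delayed or no CSI: $p_s\rho^2<1$ and $p_c\rho^4<1$.*

*In each case, the plant can be stabilized if all the inequalities hold, and it cannot be stabilized if one is strictly reversed.*

*Proof:* See Appendix D. ∎

**Remark 5.** The same family of channels therefore shows that both (2) and (4) are sharp. It also shows that the HD stability region is discontinuous at $r=0$, although the distribution of the FD age $\phi_k$ does not depend on $r$.

Truncating the gaps gives a quantitative result within the finite-state fading model of [1].

**Corollary 1.** *Suppose that $\max\{p_s,p_c\}\rho^2<1<p_sp_c\rho^6$. For every $n$, there are independent on-off Markov links with $n(n+1)/2$ states each, such that the FD cost is bounded uniformly in $n$, while every HD scheme, even with noncausal CSI, has*
$$J\ge c\,n^{-4}(p_sp_c\rho^6)^n .$$

*Proof:* See Appendix D. ∎

### C. An Error Floor without Current CSI

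The preceding channels have perfectly reliable slots. The next result shows that such slots are unnecessary when the CSI is one slot late.

**Theorem 6.** *Let $p_s,p\in(0,1)$ and $\rho_0>p^{-1/4}$, and let the uplink be static with error probability $p_s$. There are $f>0$ and a stationary ergodic downlink, with $p_{c,k}\in\{f,1\}$ and $\lambda_c\le p$, such that no HD scheme with delayed CSI stabilizes any plant with $\rho\ge\rho_0$.*

*Proof:* See Appendix E. ∎

**Remark 6.** If $\rho\ge\rho_0$ and $\max\{p_s,p\}\rho^2<1$, the persistent policy fails on this channel, whereas $\pi_\ell$ with current CSI succeeds for large $\ell$. The proof uses an adversary, as is common in the competitive analysis of scheduling [12]. A fixed stationary channel then imitates this adversary with sufficiently large probability.

**Corollary 2.** *The infima of $\kappa$ over stationary channels with $0<\lambda<1$ are those in Table I.*

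*Proof:* Theorem 1(a) gives $\kappa\ge1/2$ in all cases, and Theorem 4 then gives the last column. The first column follows from Theorem 2 and from Theorem 6 with $p_s=p$ and $\rho_0\downarrow p^{-1/4}$. For the middle column, $\lambda\rho^3<1$ implies (4), so $\kappa\ge2/3$ with current CSI. Theorem 5 with $p_s=p_c$ attains both entries of that column. ∎

## VI. Numerical Illustration

The values below are computed from the theorems. We use the plant of [1],
$$\mathbf A=\begin{bmatrix}1.1&0.2\\0.2&0.8\end{bmatrix},\qquad\mathbf B=-\mathbf I,\qquad\rho=1.2 .$$
Table II lists the critical loss rate for two independent links with $p_s=p_c=p$.

**Table II. Critical loss rate $p$.**

| Controller | i.i.d. losses | Repeating links, any $r\in(0,1)$ |
|---|---|---|
| FD | 0.694 | 0.694 |
| HD, current or noncausal CSI | 0.694 | 0.579 |
| HD, delayed or no CSI | 0.694 | 0.482 |

Over repeating links with $p=0.55$, an HD controller needs current CSI. With $p=0.65$, only an FD controller can stabilize the plant. In contrast, on every stationary channel with $\lambda\le0.6$, error floor $10^{-3}$ and current CSI, condition (3) holds for $\ell=100$.

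## VII. Conclusions

We have shown that HD and FD controllers have the same critical spectral radius on every stationary channel with an error floor and current CSI. If either hypothesis is removed, the worst-case HD radius is the square root of the FD radius, and the persistent policy attains this guarantee. For independent on-off links with current CSI, the sharp exponent is $2/3$.

We have not treated the boundaries of the stability regions. For independent links with current CSI and unrestricted error probabilities, our results place the worst-case exponent in $[1/2,2/3]$ but do not determine it.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Lemma 1

Let $\mathbf z_k$ be the prediction of $\mathbf x_k$ from the sample $\mathbf x_{k+1-\phi_{k+1}}$ and the applied inputs, so $\mathbf z_0=\mathbf 0$. If the downlink succeeds in slot $k$, then $\mathbf z_k=\hat{\mathbf x}_k$. Otherwise, $\mathbf z_k=\mathbf A\mathbf z_{k-1}+\mathbf B\mathbf u_{k-1}$. Since $\boldsymbol\Phi^v=\mathbf 0$, induction shows that the buffer produces $\mathbf u_k=\mathbf K\mathbf z_k$ in every slot. Thus
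$$\mathbf x_{k+1}=\boldsymbol\Phi\mathbf x_k-\mathbf B\mathbf K\mathbf d_k+\mathbf w_k,\qquad \mathbf d_k\triangleq\mathbf x_k-\mathbf z_k=\sum_{i=1}^{\phi_{k+1}-1}\mathbf A^{i-1}\mathbf w_{k-i}.$$
The ages are independent of the disturbances, so
$$\mathbb E\|\mathbf d_k\|^2\le{\rm Tr}(\mathbf R)\sum_{i\ge1}C\beta^i\|\mathbf A^{i-1}\|^2 .$$
The series converges because $\beta\rho^2<1$. Iterating the state equation $v$ times now bounds $\mathbb E\|\mathbf x_k\|^2$ uniformly in $k$. ∎

### B. Lemma 2

Fix $W$ and its $H,n,\eta$. By the union bound, there is a deterministic interval $I=[k-n,k-1]\subset W$ for which $E\triangleq\{I\text{ is blocked}\}$ satisfies $\mathbb P[E\mid H]\ge\eta/T$.

Put $\mathbf w=\mathbf w_{k-n-1}$. Let $\zeta$ collect the channel, the common randomness and all other disturbances, and fix $\zeta$. Sensor packets sent before $I$ do not depend on $\mathbf w$. Consequently, the controller's decisions and packets do not depend on $\mathbf w$ up to and including the slot of the first uplink success in $I$. If there is no such success, this holds throughout $I$.

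On $E$, the actuator receives nothing in the rest of $I$. Hence $\mathbf u_0,\dots,\mathbf u_{k-1}$ are the same for all values of $\mathbf w$ for which $E$ occurs. For some vector $\mathbf h(\zeta)$, we therefore have
$$\mathbf x_k=\mathbf A^n\mathbf w+\mathbf h(\zeta)\quad\text{on }E .$$

Since $\|\mathbf A^n\|\ge\rho^n$, there is a unit vector $\mathbf e$ such that $Y=\mathbf e^\top\mathbf A^n\mathbf w$ has variance $\sigma^2\ge c\rho^{2n}$. This Gaussian variable is independent of $\zeta$, and its density is at most $1/(2\sigma)$.

Write $\theta=\mathbb P[E\mid\zeta]$. Given $\zeta$, the event $|Y+\mathbf e^\top\mathbf h(\zeta)|\le\sigma\theta/2$ has probability at most $\theta/2$. Thus
$$\mathbb E[\|\mathbf x_k\|^2\mid\zeta]\ge\frac\theta2\Big(\frac{\sigma\theta}2\Big)^2=\frac{\sigma^2\theta^3}8 .$$
The event $H$ is determined by $\zeta$, so Jensen's inequality gives
$$\mathbb E\|\mathbf x_k\|^2\ge c\rho^{2n}\,\mathbb P[H]\,\mathbb P[E\mid H]^3\ge cV/T^3 .$$
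Partition time into intervals of $T$ slots. Each supplies a different such $k$, and $\mathbf Q\succ0$ gives $J\ge cV/T^4$. ∎

## Appendix B: Proofs of Theorems 1–3

Call the controller *loaded* if $\phi_k>\tau_k$ and *empty* if $\phi_k=\tau_k$. In slots $k\ge1$, an uplink success makes it loaded, a downlink success makes it empty, and a failure preserves its status. Under every $\pi_\ell$, an empty controller schedules the uplink.

Let $I$ be a blocked interval of $n$ slots. Let $m$ be the slot of its first uplink success, or its last slot if there is none. Two downlink successes must be separated by an uplink success, so the following facts hold.

- **(F1)** In the slots of $I$ after $m$, the controller is loaded and there is no downlink success.
- **(F2)** There is at most one downlink success in $I$. If it occurs in slot $j$, then $j\le m$. The controller is then loaded in the slots of $I$ up to $j$ and empty in $j+1,\dots,m$.

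In each proof, we bound the probability that $I$ is blocked and apply Lemma 1.

### A. Theorem 1

Under $\pi_\infty$, a loaded controller always schedules the downlink. We claim that $I$ splits, in order, into possibly empty intervals $I_1,I_2,I_3$, with at most one extra slot between neighbors, such that
$$\text{the downlink is down on }I_1\text{ and }I_3,\quad\text{and the uplink is down on }I_2.\tag{6}$$
If $j$ exists, split at $j$ and $m$. If it does not and the controller starts empty, take $I_1=\emptyset$ and split at $m$. In the remaining case, take $I_1=I$. This proves the claim. The lengths $n_i=|I_i|$ satisfy $n_1+n_2+n_3\ge n-2$, and there are $O(n^2)$ possible splittings.

(a) The interval $I_1$ is cut. So is the interval formed by $I_2$, $I_3$ and any slot between them. Together they contain at least $n-1$ slots. Hence the first or the last $\lfloor n/2\rfloor$ slots of $I$ are cut, and
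$$\mathbb P[I\text{ blocked}]\le2b_{\lfloor n/2\rfloor}\qquad(n\ge2).$$
Lemma 1 applies with any $\beta\in(\sqrt\lambda,\rho^{-2})$.

(b) Choose $\alpha_s>\lambda_s$ and $\alpha_c>\lambda_c$ with $\beta_0\triangleq\max\{\alpha_s,\sqrt{\alpha_c}\}<\rho^{-2}$. By independence, a given splitting satisfies (6) with probability at most
$$C\alpha_s^{n_2}\alpha_c^{\max\{n_1,n_3\}}\le C\beta_0^{\,n-2}.$$
Sum over the splittings and take $\beta\in(\beta_0,\rho^{-2})$. ∎

### B. Theorem 2

Condition on all error probabilities and on the history before $I$. The run of $\pi_\ell$ on $I$ is then determined by the set $S\subset I$ of successful slots. Let $\tilde p_k$ be the error probability of the link used in slot $k$ of this run. The run has probability at most $\prod_{k\in I\setminus S}\tilde p_k$.

Suppose that the run leaves $I$ blocked. By (F1), successive uplink successes in $I$ are more than $\ell$ slots apart. With (F2), this gives
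$$|S|\le s\triangleq2+n/\ell .$$

For $k>m$, the controller is loaded, so $\tilde p_k\le p_{c,k}$. For $k<m$ outside the first $\ell$ slots of $I$, we have $\tau_k>\ell$. The controller then uses either the uplink or the better link, so $\tilde p_k\le p_{s,k}$. Every error probability lies in $[f,1]$, and therefore
$$\prod_{k\in I\setminus S}\tilde p_k\le f^{-\ell-s}\prod_{k\in I,\,k<m}p_{s,k}\prod_{k\in I,\,k>m}p_{c,k}.$$
Bound the right-hand side by its sum over all $m\in I$, which does not depend on $S$. The number of sets with $|S|\le s$ is at most
$$\sum_{S\subset I}\ell^{\,s-|S|}=\ell^s(1+1/\ell)^n\le\ell^se^{n/\ell}.$$
Summing over $S$ and taking expectations gives
$$\mathbb P[I\text{ blocked}]\le\ell^2f^{-\ell-2}\,(e\ell/f)^{n/\ell}\,nq_n .$$
By (1), Lemma 1 applies under (3). Since $(e\ell/f)^{1/\ell}\to1$, every plant with $\lambda\rho^2<1$ is stabilized for large $\ell$. ∎

### C. Theorem 3

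Under $\pi_0$ with on-off links, a loaded controller has a downlink success whenever the downlink is up. It fails only if both links are down. An empty controller fails only if the uplink is down.

Split $I$ at $j$ and $m$, taking $I_1=\emptyset$ if $j$ does not exist. By (F1) and (F2), both links are down on $I_1$, the uplink is down on $I_2$, and the downlink is down on $I_3$.

By (4), we can choose $\alpha_s>\lambda_s$ and $\alpha_c>\lambda_c$ with
$$\beta_0\triangleq\max\{\alpha_s,\ \alpha_c,\ (\alpha_s\alpha_c)^{1/3}\}<\rho^{-2}.$$
Put $x=\max\{n_1,n_2\}$ and $y=\max\{n_1,n_3\}$. Then
$$n-2\le\min\{x,y\}+x+y=3\min\{x,y\}+|x-y| .$$
A given splitting therefore occurs with probability at most
$$C\alpha_s^x\alpha_c^y\le C\beta_0^{\,3\min\{x,y\}+|x-y|}\le C\beta_0^{\,n-2}.$$
Sum over the $O(n^2)$ splittings and take $\beta\in(\beta_0,\rho^{-2})$. ∎

## Appendix C: Proof of Theorem 4

### A. Two Tools

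*Frames.* We build channels by concatenating i.i.d. finite words, called frames. A frame has order $n$ with probability $\nu_n$, and its length is then $L_n$. If $\bar L=\sum_n\nu_nL_n<\infty$, the usual stationary renewal construction gives a stationary ergodic channel with these properties:

- A frame of order $n$ starts in a given slot with probability $\nu_n/\bar L$.
- A given slot lies in a frame of order $n$ with probability $L_n\nu_n/\bar L$.
- Given that a frame starts in a slot, that frame is independent of the past.

*Crossed gaps.* Suppose that, within $[t_0,t_M]$, both links are up in the slots $t_0<\dots<t_M$ and both are down elsewhere. Put $g_i=t_i-t_{i-1}$. Call gap $i$ *crossed* if $a_{t_{i-1}}=1$ and $a_{t_i}=2$. An HD controller cannot cross two adjacent gaps.

**Lemma 3.** *If gaps $i,\dots,j$ are not crossed, where $2\le i\le j\le M-1$, then there is a blocked interval of $g_{i-1}+\dots+g_{j+1}-1$ slots in $[t_0,t_M]$.*

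*Proof:* Take the slots strictly between $t_{i-2}$ and $t_{j+1}$. The up slots among them are $t_{i-1},\dots,t_j$. If action $1$ preceded action $2$ in these up slots, it would do so in two successive ones. One of the gaps $i,\dots,j$ would then be crossed. ∎

### B. Construction and Outage Rate

For $n\ge2$, the frame of order $n$ starts and ends with an up slot and has the gaps (5). That is,
$$g_{2i-1}=n+1-i,\qquad g_{2i}=i,\qquad i=1,\dots,n .$$
Both links follow the same frame. We have $L_n=n(n+1)+1$, and we take $\nu_n\propto p^n$.

An interval is cut iff it contains at most one up slot. The two gaps adjacent to any up slot of a frame of order $n$ sum to at most $n+1$. This includes the first and last up slots, because the gap between frames is $1$. Hence a cut interval of $N$ slots meets a frame of order at least $N$. Conversely, the first $N$ slots of a frame of order $N$ are cut. For $N\ge2$, it follows that
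$$\frac{\nu_N}{\bar L}\le b_N\le N\sum_{n\ge N}\frac{L_n\nu_n}{\bar L}.$$
Thus $\lambda=p$.

### C. Instability

We show that every HD schedule leaves a blocked interval of $2n-1$ slots in every frame of order $n$.

If gap $2$ is not crossed, apply Lemma 3 with $g_1+g_2+g_3=2n$. If gap $2n-1$ is not crossed, apply it with $g_{2n-2}+g_{2n-1}+g_{2n}=2n$.

Otherwise, both gaps are crossed. Their indices have opposite parity, so crossed and uncrossed gaps cannot alternate between them. No two adjacent gaps are crossed, so two adjacent gaps $i,i+1$ between them are uncrossed. Any two adjacent gaps in (5) sum to at least $n$. Hence $g_{i-1}+g_i+g_{i+1}+g_{i+2}\ge2n$, and Lemma 3 applies again.

Now use Lemma 2 with $T=L_n$, $\eta=1$ and $H=\{W\text{ is a frame of order }n\}$. It gives $J\ge c\,n^{-8}(p\rho^4)^n$ for every $n\ge2$. Thus $J=\infty$ if $p\rho^4>1$. Together with Theorem 1(a), this gives $\rho_{\rm HD}=p^{-1/4}$. ∎

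## Appendix D: Proofs of Theorem 5 and Corollary 1

### A. Outage Rates and Sufficiency

The geometric law is stationary for the gap chain. A given slot of a repeating link is therefore up with probability $1-p$, and the gap following it is geometric. Summing over the position of the last up slot gives
$$\mathbb P[\text{slots }1,\dots,n\text{ are down}]=\sum_{j\ge0}(1-p)\,p^{n+j}=p^n.\tag{7}$$
Thus $\lambda_s=p_s$ and $\lambda_c=p_c$. Conditioning on the first up slot of the uplink gives
$$b_n=p_s^n+\sum_{m=1}^n(p_s^{m-1}-p_s^m)\,p_c^{\,n-m},$$
as on the static channel.

Proposition 1 now proves (a), and it rules out HD stabilization when $\max\{p_s,p_c\}\rho^2>1$. Theorems 3 and 1(b) give sufficiency in (b) and (c). It remains to treat the last inequality in each of (b) and (c).

### B. Necessity in Part (b)

Let $W=[t,t+4n]$. Let $H$ be the event that, within $W$, both links are up exactly in the slots $t,t+n,\dots,t+4n$. Then
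$$\mathbb P[H]\ge(1-p_s)^2(1-p_c)^2\,r^6\,(p_sp_c)^{n-1}.$$
On $H$, at least one of gaps $2$ and $3$ is not crossed. Lemma 3 gives a blocked interval of $3n-1$ slots. By Lemma 2,
$$J\ge c\,n^{-4}(p_sp_c\rho^6)^n.\tag{8}$$
Hence $J=\infty$ if $p_sp_c\rho^6>1$.

### C. Necessity in Part (c)

Suppose that $p_c\rho^4>1$. Choose an integer $G\ge2$ with $(p_c\rho^4)^{G-1}\ge\rho^2$. Put $N=Gn$ and $W=[t+1,t+2N]$.

Condition on the downlink being up in slot $t$. Consider a hypothetical run in which the downlink stays down after $t$ and all other random inputs keep their actual values. Let $\Delta$ be the least $d\in[n,N]$ with $a_{t+d}=1$ in this run, and let $\Delta=\infty$ if there is none.

Let $H_d$ be the event that the downlink is up in slot $t$, its next gap is freshly drawn and equals $d$, and the following gap is a copy. Then
$$\mathbb P[H_d]=(1-p_c)^2\,r(1-r)\,p_c^{\,d-1}.$$
Given an up slot at $t$, the event $H_d$ is independent of $\Delta$. Since the CSI is delayed, the actual and hypothetical decisions agree on $H_d$ up to and including slot $t+d$. At least one of the following cases holds.

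1. *Some $d\in[n,N]$ has $\mathbb P[\Delta=d]\ge1/(2N)$.* On $H_d\cap\{\Delta=d\}$, the controller misses the downlink's only up slot in $[t+1,t+2d-1]$. These $2d-1$ slots are blocked.
2. *$\mathbb P[\Delta=\infty]\ge1/2$.* On $H_N\cap\{\Delta=\infty\}$, there is no uplink success in $[t+n,t+N]$ and no downlink success in $[t+N+1,t+2N-1]$. These $2N-n$ slots are blocked.

We have $(p_c\rho^4)^d\ge(p_c\rho^4)^n$ in the first case, and $p_c^N\rho^{4N-2n}\ge(p_c\rho^4)^n$ in the second. Lemma 2 therefore applies with $T=2N$ and $V=c\,n^{-3}(p_c\rho^4)^n$. Letting $n\to\infty$ gives $J=\infty$. ∎

### D. Corollary 1

Fix $r$, and condition the geometric law in Definition 2 on $g\le n$. The length of the current gap and the position within it form a Markov chain with $n(n+1)/2$ states.

Conditioning multiplies the probability of each remaining gap length by at most $1/(1-p)$. As in (7), any $N$ consecutive slots are therefore down with probability at most $p^N/(1-p)^2$, uniformly in $n$. By (1) and Lemma 1, the FD cost is uniformly bounded.

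Conditioning also increases the probability of a gap of length $n$ and decreases the mean gap. The lower bound on $\mathbb P[H]$ in Part B thus remains valid, and so does (8). ∎

## Appendix E: Proof of Theorem 6

### A. Construction

Since $p\rho_0^4>1$, we can choose an integer $G\ge2$ with
$$\Gamma\triangleq(p\rho_0^4)^G\,p^2\Big(\frac{p_s}{2G}\Big)^{15}>1 .$$
Put $f=p^{3G^2+1}$ and $D_n=(G+2)Gn$. Call a slot *good* if $p_{c,k}=f$. All other slots have $p_{c,k}=1$.

We use the frame construction of Appendix C with $\nu_n\propto n^{-3}p^{D_n}$ for $n\ge1$. A frame of order $n$ consists of a *body* of $3G^2n$ slots followed by $n$ good slots. Thus $L_n=(3G^2+1)n$ and $f^n=p^{L_n}$.

A subset of the body is *admissible* if it has at most $5Gn$ elements and contains at least $n$ of every $D_n$ consecutive body slots. Part C shows that admissible sets exist. The set of good body slots is uniform over the admissible sets. Their number $M_n$ satisfies
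$$M_n\le\sum_{i\le5Gn}\binom{3G^2n}{i}\le\Big(\frac{3eG}5\Big)^{5Gn}\le(2G)^{5Gn}.\tag{9}$$

### B. Outage Rate

Consider $y$ consecutive slots within one frame of order $n$. The product of their error probabilities is at most $p^y$ if they include $n$ good slots, and also if they are all good. Every final segment of a frame is of one of these two kinds.

An arbitrary segment either contains $D_n$ body slots, and hence $n$ good slots, or has fewer than $D_n$ slots that are not good. In both cases, its product is at most $p^{y-D_n}$.

The interval $[1,N]$ consists of final segments of frames followed by one arbitrary segment. If $n^*$ is the order of the frame containing slot $N$, then
$$\mathbb E\prod_{k=1}^Np_{c,k}\le p^N\,\mathbb E\big[p^{-D_{n^*}}\big]=p^N\sum_n\frac{L_n\nu_n}{\bar L}\,p^{-D_n}\le Cp^N .$$
The last step uses $\sum_n n^{-2}<\infty$. Thus $\lambda_c\le p$.

### C. An Adaptive Adversary

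Fix an HD scheme with delayed CSI. Its decision $a_k$ is made before $p_{c,k}$ is revealed, so the following auxiliary experiment is well defined. Divide the body into $3G$ blocks of $Gn$ slots, and choose the good slots as the scheme runs.

- A block is *forced* if it is immediately preceded, within the body, by $G$ light blocks. All its slots are made good. A forced block is not light.
- In any other block, the first $n$ slots with $a_k=1$ are made good, and no others. If there are fewer than $n$ such slots, all of them are made good and the block is called *light*.
- The uplink is made to be down in every good slot. All other link outcomes follow their usual laws.

There are at most two forced blocks, so there are at most $3Gn+2Gn=5Gn$ good slots. Any $D_n$ consecutive body slots contain $G+1$ complete blocks. At least one of these is not light, and it contains at least $n$ good slots. The resulting set is therefore always admissible.

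Downlink successes can occur only in forced blocks. Uplink successes cannot occur in light or forced blocks. If none of the first $2G$ blocks is forced, these blocks form a blocked interval. Otherwise, some block $j\le2G$ is forced. Then blocks $j-G,\dots,j$ contain no uplink success, and blocks $j+1,\dots,j+G$ contain no downlink success. In both cases, the body contains a blocked interval of $2G^2n$ slots.

### D. Return to the Stationary Channel

Let $W$ have $T=3G^2n$ slots, and let $H$ be the event that $W$ is the body of a frame of order $n$. Condition on $H$, the disturbances, the common randomness and the channel before $W$. A run on $W$ is then determined by the set of good slots and the up/down outcomes of the two links.

Take any such realization that is possible in the auxiliary experiment, and let $g\le5Gn$ be its number of good slots. Its true probability equals its auxiliary probability multiplied by $p_s^{\,g}/M_n$. The factor $1/M_n$ is the probability of its set of good slots, and $p_s^{\,g}$ is the probability that the uplink is down in those slots. All other factors agree.

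Summing over these realizations and using (9), we obtain
$$\mathbb P[\,W\text{ contains a blocked interval of }2G^2n\text{ slots}\mid H\,]\ge\Big(\frac{p_s}{2G}\Big)^{5Gn}.$$
Also, $\mathbb P[H]=c\,n^{-3}p^{(G+2)Gn}$. For $\rho\ge\rho_0$, Lemma 2 gives
$$J\ge c\,n^{-7}\rho^{4G^2n}\,p^{(G+2)Gn}\Big(\frac{p_s}{2G}\Big)^{15Gn}\ge c\,n^{-7}\,\Gamma^{Gn}$$
for every $n$. Hence $J=\infty$. ∎
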